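# Uniqueness and time-optimality of controls for the Rabi model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Rabi model, a two-level system coupled to one bosonic mode, driven by an external field acting on the mode. We ask whether two different controls can lead to the same state. For non-zero coupling and level splitting, and for a dense $G_\delta$ set of initial states, we prove that they cannot: the final state determines the square-integrable control and its duration. From these states every control is also time-optimal, even against sequences of controls that reach the target only in the limit. The same conclusions hold for propagators, and the image of a Gibbs state at positive temperature determines the control up to an initial waiting time. The proofs rest on an exact formula for the spreading of wave functions that jump at the ends of their support. The case of an initial eigenstate remains open.

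## 1. Introduction and description of the model

### 1.1 The Rabi model driven through its bosonic mode

Let $\mathcal H=L^2(\mathbf R,\mathbf C)\otimes\mathbf C^2$, identified with $L^2(\mathbf R,\mathbf C^2)$. Write $X$ for multiplication by $x$, $P=-i\partial_x$, and $\sigma_1,\sigma_3$ for the usual Pauli matrices. The Rabi Hamiltonian is

$$H=\frac\omega2(P^2+X^2)\otimes 1+\frac\Omega2\,1\otimes\sigma_3+g\,X\otimes\sigma_1 .$$

Throughout the paper $\omega,\Omega>0$ and $g\neq0$. Neither resonance nor weak coupling is assumed. The operator $H$ has compact resolvent [5, Appendix].

An external electric field acting on the mode gives the control system

$$i\partial_t\psi=\big(H+u(t)\,X\otimes1\big)\psi. \tag{1}$$

A *pulse* is a pair $(T,u)$ with $T\ge0$ and $u\in L^2((0,T),\mathbf R)$. We extend $u$ by zero outside $(0,T)$ and denote by $\Upsilon^u_t$ the propagator of (1) from time $0$ to time $t$ (see the Appendix).

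### 1.2 How many controls lead to the same state?

Boscain, Mason, Panati and Sigalotti [5] studied (1) near resonance, with piecewise constant controls valued in $[0,\delta]$. Using the criterion of [4], they proved approximate controllability for almost every $g$. Thus, after any pulse, a second one brings the system back arbitrarily close to its initial state.

Can it come back exactly? More generally, can a pulse be replaced by a different one, or by a shorter one, with the same effect?

In every Galerkin approximation different pulses do lead to the same state, for reasons of dimension. The same happens for (1) if $g=0$ or $\Omega=0$. In those cases, by (6) below, the state at time $T$ depends on $u$ only through a phase and three real numbers. We show that when $g\Omega\ne0$ this redundancy disappears for generic initial states.

### 1.3 Related results and origin of the methods

Pinna and Panati [13] proved approximate controllability of the Jaynes–Cummings model outside a countable set of couplings. For general systems with discrete spectrum, Caponigro and Sigalotti [8] obtained exact controllability of finite-dimensional projections under a Lie-algebraic hypothesis. Exact controllability of the whole state is obstructed by compactness [1, 6], and we use the same compactness in Section 4.2. All these works concern the range of the end-point map, while our question concerns its fibres.

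Positive lower bounds on control times for scalar Schrödinger equations are proved in [2, 3]. For recent two-sided bounds on finite-dimensional compressions see [9], and for the Rabi model with modulated parameters see [10]. We know of no earlier result giving injectivity of the end-point map of (1), or the exact minimal time along its trajectories. The closest analogue may be the theorem of Hambly and Lyons [11] that the signature of a path determines it up to tree-like pieces.

Several ideas in the proof are borrowed. The drive is removed by a phase-space displacement, as in [12]. Recovering a coefficient from a wave front is the principle of layer stripping [7] and of the local Borg–Marchenko theorem [14]. Here, however, the system is not translation invariant, and its two characteristic speeds cross twice per period. Unique continuation at such crossings is known to depend on lower-order terms [15]. We treat them by a computation whose leading term is the first-order Landau–Zener amplitude [16].

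## 2. Rigidity of the controlled Rabi model

For unit vectors $\psi_0,\psi_1$, let $T_{\min}(\psi_0,\psi_1)$ be the infimum of the $T\ge 0$ such that

$$c_k\Upsilon^{u_k}_{T_k}\psi_0\to\psi_1$$

for some phases $c_k$ and some pulses $(T_k,u_k)$ with $T_k\le T$. No bound is imposed on the $u_k$.

We call a unit vector $\psi_0$ *rigid* if it has the following two properties.

**(a)** If $\Upsilon^u_T\psi_0=c\,\Upsilon^v_{T'}\psi_0$ with $|c|=1$, then $T=T'$ and $u=v$ almost everywhere.

**(b)** For every pulse $(T,u)$, one has $T_{\min}(\psi_0,\Upsilon^u_T\psi_0)=T$.

Let $\mathcal J$ be the set of unit vectors $\psi$ of bounded variation that vanish outside a bounded interval $[x_-,x_+]$, and whose one-sided limits $\psi(x_-+0)$ and $\psi(x_+-0)$ have non-zero components along both eigenvectors of $\sigma_1$. Approximation by step functions shows that $\mathcal J$ is dense in the unit sphere.

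**Theorem 1.** *Let $\omega,\Omega>0$ and $g\ne0$. The rigid states form a dense $G_\delta$ subset of the unit sphere of $\mathcal H$, which contains $\mathcal J$.*

*For $\psi_0\in\mathcal J$, the conclusion of* (a) *holds as soon as $\Upsilon^u_T\psi_0-c\,\Upsilon^v_{T'}\psi_0$ is a finite linear combination of eigenvectors of $H$.*

Uniqueness and optimality hold a fortiori within the class of controls used in [5]. The last assertion says that the pulse is still determined after finitely many spectral coefficients of the final state have been discarded.

**Theorem 2.** *Let $\omega,\Omega>0$, $g\ne0$, and let $(T,u)$ and $(T,v)$ be pulses. If $(\Upsilon^v_T)^*\Upsilon^u_T$ leaves invariant all but finitely many eigenspaces of $H$, then $u=v$ almost everywhere.*

**Corollary 3.** *Let $\omega,\Omega>0$ and $g\neq0$.*

1. *Distinct pulses have distinct propagators, even up to a phase. In particular, no pulse of positive duration can be undone by another pulse. If $T'<T$, then $\Upsilon^u_T$ is not a strong limit, up to phases, of propagators of duration at most $T'$.*
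2. *If $u\neq0$, infinitely many eigenspaces of $H$ are not invariant under $\Upsilon^u_T$.*
3. *Let $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$ with $0<\beta<\infty$. If two pulses produce the same density matrix from $\rho$, then one of them is the other preceded by an interval, possibly empty, of zero control.*

These results concern exact equalities and limits, and give no estimate at a fixed tolerance. We do not know whether the ground state, or any other eigenstate, is rigid.

## 3. A sharp propagation result

For $\psi\in\mathcal H$, let $\operatorname{wd}(\psi)$ be the *width* of $\psi$, that is, the length of the convex hull of its support. Set

$$R(t)=e^{-it\frac\omega2(P^2+X^2)},\qquad \Lambda(t)=|g|\int_0^t|\sin\omega s|\,ds .$$

The function $\Lambda$ is odd and strictly increasing.

**Theorem 4.** *Let $\omega,\Omega>0$, $g\ne0$ and $\psi_0\in\mathcal J$. For every pulse $(T,u)$,*

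$$\operatorname{wd}\big(R(T)^*\Upsilon^u_T\psi_0\big)=\operatorname{wd}(\psi_0)+2\Lambda(T). \tag{2}$$

*Let $(T,v)$ be a second pulse, and let $t_*$ be the smallest $t\in[0,T]$ such that $u=v$ almost everywhere on $(t,T)$. Then*

$$\operatorname{wd}\big((\Upsilon^v_T)^*\Upsilon^u_T\psi_0\big)=\operatorname{wd}(\psi_0)+4\Lambda(t_*). \tag{3}$$

By (2), in the frame rotating with the oscillator the support expands at the maximal speed, whatever the control. By (3), if time is then run backwards with another control, the support shrinks only while the two controls agree. Once they differ it expands again, and never stops.

## 4. Proof of Theorems 1 and 2

In this section we take Theorem 4 for granted. We also use two standard facts.

- Every eigenvector $\Phi$ of $H$ is real-analytic, and so is $R(t)^*\Phi$. Indeed, it solves a second-order differential system with polynomial coefficients and constant invertible leading coefficient.
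- If $\omega t\in\pi\mathbf Z$, then $R(t)$ is, up to a phase, the identity or the reflection $x\mapsto-x$. Otherwise, by Mehler's formula, $R(t)$ maps compactly supported functions to real-analytic ones.

### 4.1 The states of $\mathcal J$ are rigid

Let $\psi_0\in\mathcal J$, and suppose that $\Phi=\Upsilon^u_T\psi_0-c\Upsilon^v_{T'}\psi_0$ is a finite combination of eigenvectors. The unit vectors $\phi=R(T)^*\Upsilon^u_T\psi_0$ and $\phi'=R(T')^*\Upsilon^v_{T'}\psi_0$ have compact support, and

$$\phi=cR(T'-T)\phi'+R(T)^*\Phi .$$

Since $\phi$ is not analytic, $\omega(T'-T)\in\pi\mathbf Z$. Then $R(T)^*\Phi$ is analytic and compactly supported, so it vanishes. Hence $\operatorname{wd}(\phi)=\operatorname{wd}(\phi')$, and (2) gives $T=T'$. Now $(\Upsilon^v_T)^*\Upsilon^u_T\psi_0=c\psi_0$, and (3) gives $t_*=0$. This proves (a) in its stronger form.

To prove (b), suppose that $c_k\Upsilon^{u_k}_{T_k}\psi_0\to\Upsilon^u_T\psi_0$ with $(T_k)$ bounded. Passing to a subsequence, assume $T_k\to T'$. Then

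$$c_kR(T_k)^*\Upsilon^{u_k}_{T_k}\psi_0\to R(T-T')\phi .$$

The width is lower semicontinuous for $L^2$ convergence, so (2) yields

$$\operatorname{wd}\big(R(T-T')\phi\big)\le\operatorname{wd}(\psi_0)+2\Lambda(T').$$

The left-hand side is finite, which forces $\omega(T-T')\in\pi\mathbf Z$. It therefore equals $\operatorname{wd}(\phi)=\operatorname{wd}(\psi_0)+2\Lambda(T)$, and $T'\ge T$.

### 4.2 Rigidity is generic

Give the set of pulses the distance

$$|T-T'|+\sup_t\Big|\int_0^t(u-v)\Big|.$$

The set $\mathcal P_N$ of pulses with $T\le N$ and $\|u\|_{L^2}\le N$ is compact. The map $(T,u,\psi)\mapsto\Upsilon^u_T\psi$ is continuous on $\mathcal P_N\times\mathcal H$ (see the Appendix).

The function $T_{\min}$ is lower semicontinuous. To see this, let $(\psi_0^j,\psi_1^j)\to(\psi_0,\psi_1)$ with $T_{\min}(\psi_0^j,\psi_1^j)<T'$. Choose pulses of duration at most $T'$ that steer $\psi_0^j$ to within $1/j$ of $\psi_1^j$, up to a phase. By unitarity the same pulses steer $\psi_0$ to $\psi_1$ in the limit.

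Define two sets of unit vectors:

- $B_N$ consists of the $\psi$ that are sent to the same state, up to a phase, by two pulses of $\mathcal P_N$ at distance at least $1/N$;
- $B_N'$ consists of the $\psi$ such that $T_{\min}(\psi,\Upsilon^u_T\psi)\le T-1/N$ for some $(T,u)\in\mathcal P_N$.

By the preceding remarks, both sets are closed. Their union over $N$ is the set of non-rigid states. The rigid states thus form a $G_\delta$ set, which is dense because it contains $\mathcal J$. Theorem 1 is proved. ∎

### 4.3 Propagators and Gibbs states

*Proof of Theorem 2.* Put $V=(\Upsilon^v_T)^*\Upsilon^u_T$, and let $\mathcal F$ be the sum of the finitely many exceptional eigenspaces. The other eigenspaces are finite-dimensional, so $V$ maps each of them onto itself. Hence $V$ preserves $\mathcal F^\perp$ and $\mathcal F$.

Precede both pulses by zero control for a time $s>0$. This replaces $V$ by $V_s=e^{isH}Ve^{-isH}$, which equals $V$ on $\mathcal F^\perp$. For $\psi_0\in\mathcal J$, the vector $V_s\psi_0-V\psi_0$ therefore lies in $\mathcal F$. It has compact support by (3), so it vanishes.

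If $u\ne v$, however, the delay replaces $t_*$ by $t_*+s$, and (3) gives $\operatorname{wd}(V_s\psi_0)>\operatorname{wd}(V\psi_0)$. Hence $u=v$. ∎

*Proof of Corollary 3.* The first statement follows by applying the propagators to a rigid state. The second is Theorem 2 with $v=0$. For the third, precede the shorter pulse by zero control so that the durations agree. This does not change its effect on $\rho$. Then $V$ commutes with $\rho$, whose eigenspaces are those of $H$, and Theorem 2 applies. ∎

## 5. Proof of Theorem 4

We first rewrite (1) as a hyperbolic system whose coupling coefficient never vanishes and has a phase that encodes the control (Step 1). We then follow the left end of the support during a half-period (Step 2) and across the times at which the two characteristic speeds coincide (Step 3). This determines its motion (Step 4). Finally, we show that the solution near this end determines the recent values of the control (Step 5).

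Rescaling time, and conjugating by $\sigma_3$ if necessary, we assume $\omega=1$ and $g>0$. We write $\mu=\Omega/2$.

### 5.1 Step 1: Reduction to a hyperbolic system

Let $\phi_\pm$ be the components of $\phi(t)=R(t)^*\psi(t)$ along the eigenvectors $(1,\pm1)/\sqrt2$ of $\sigma_1$. Since $R(t)^*XR(t)=X\cos t+P\sin t$, equation (1) becomes

$$\partial_t\phi_\pm+(u\pm g)(\sin t\,\partial_x+ix\cos t)\phi_\pm=-i\mu\,\phi_\mp . \tag{4}$$

Choose a reference time, and let $\xi,\eta,\gamma,\theta$ vanish at that time and solve

$$\dot\xi=u\sin t,\qquad \dot\eta=u\cos t,\qquad \dot\gamma=\eta\dot\xi,\qquad \dot\theta=2gQ,\qquad Q=\xi\cos t-\eta\sin t. \tag{5}$$

Then $\theta$ is of class $C^1$ and $\ddot Q+Q=-u$. In particular, *the restriction of $\theta$ to an interval determines $u$ on that interval.* The substitution

$$\phi_\pm(t,x)=e^{i(\gamma-\eta x\mp\theta/2)}f_\pm(t,x-\xi) \tag{6}$$

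preserves widths and the class $\mathcal J$, and turns (4) into

$$\partial_tf_\pm\pm g(\sin t\,\partial_x+ix\cos t)f_\pm=-i\mu e^{\pm i\theta}f_\mp . \tag{7}$$

Between times $s$ and $t$, the support of a solution of (7) moves by at most $|\Lambda(t)-\Lambda(s)|$ (see the Appendix). The form of (7) is preserved by two symmetries:

- the reflection $f_\pm(t,x)\mapsto f_\mp(t,-x)$, which replaces $\theta$ by $-\theta$;
- the time reversal $f_\pm(t,x)\mapsto\overline{f_\pm(-t,x)}$, which replaces $\theta(t)$ by $-\theta(-t)$.

A *front* is a curve $\ell(t)=\ell_0-\Lambda(t)$. We say that $f$ *lies to the right of $\ell$* at time $t_1$ if $f(t_1,x)=0$ for $x<\ell(t_1)$. The same is then true at all later times.

We call the points of $\pi\mathbf Z$ *turning times*. On a half-period $[k\pi,(k+1)\pi]$, let $\varepsilon$ be the sign of $(-1)^k$. Put $a=2g|\sin t|$ and $A=2\Lambda$, and define

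$$p(t,y)=e^{i(\alpha_p-ay/2)}f_{-\varepsilon}(t,y+\ell),\qquad q(t,y)=e^{i(\alpha_q-ay/2)}f_{\varepsilon}(t,y+\ell),$$

where $\dot\alpha_p=-\dot a\ell/2$ and $\dot\alpha_q=(a^2+\dot a\ell)/2$. The constants of integration only multiply $p$ and $q$ by phases. Thus $p$ is the component that travels with the front. Substitution in (7) gives

$$\partial_tp=-i\overline Wq,\qquad(\partial_t+a\partial_y+i\dot ay)q=-iWp,\qquad W=\mu e^{i(\varepsilon\theta+\alpha_q-\alpha_p)}. \tag{8}$$

The function $W$ is $C^1$, and $|W|=\mu$.

Write $\tau_\zeta F(y)=F(y-\zeta)$. For $t_1\le t$ in the half-period, integration along characteristics yields

$$q(t)=S(t,t_1)q(t_1)-i\int_{t_1}^tS(t,s)W(s)p(s)\,ds, \tag{9}$$

where

$$S(t,s)=e^{i\chi(t,s)}\,\tau_{A(t)-A(s)}\,e^{-i(a(t)-a(s))y},\qquad\chi(t,s)=-\int_s^t\dot a(r)\big(A(r)-A(s)\big)\,dr .$$

### 5.2 Step 2: Estimates near the front

From now on, all functions and distributions of $y$ vanish for $y<0$. For $\nu>0$, let $I^\nu$ be convolution with $y_+^{\nu-1}/\Gamma(\nu)$. On such distributions these operators extend to a group $(I^\nu)_{\nu\in\mathbf R}$, with $I^{-1}=\partial_y$.

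For $\nu\ge0$ and $0<h\le1$, set

$$\|F\|_{\nu,h}=\text{total variation of }I^{-\nu}F\text{ on }[0,h).$$

This is $+\infty$ if $I^{-\nu}F$ is not a finite measure on $(-\infty,h)$. It depends only on the restriction of $F$ to $y<h$, and vanishes exactly when that restriction does. We set $\|F\|_{\nu,h}=0$ for $h\le0$. Being a supremum over test functions, this seminorm is lower semicontinuous and satisfies Minkowski's integral inequality.

The letter $C$ denotes constants independent of $h$. For $\zeta\ge0$ and any finite measure $m$ on $[0,\infty)$,

$$\|\tau_\zeta F\|_{\nu,h}=\|F\|_{\nu,h-\zeta},\qquad\|m*F\|_{\nu,h}\le|m|(\mathbf R)\,\|F\|_{\nu,h}.$$

Moreover, $\|F\|_{0,h}\le C\|F\|_{\nu,h}$ and $\|F\|_{0,h}\le\|F\|_{L^2}$. The identity $yI^\nu=I^\nu(y+\nu I^1)$ gives

$$\|yF\|_{\nu,h}\le(1+\nu)h\|F\|_{\nu,h},\qquad\|(e^{icy}-1)F\|_{\nu,h}\le Ch\|F\|_{\nu,h}\quad(|c|\le2g). \tag{10}$$

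For $s\le t$ in one half-period, one has $A(t)-A(s)\ge4g\sin^2\frac{t-s}2$. Consequently,

$$\|S(t,s)F\|_{\nu,h}\le C\|F\|_{\nu,h-(A(t)-A(s))},\qquad A(t)-A(s)\le h\ \Rightarrow\ t-s\le C\sqrt h. \tag{11}$$

**Lemma 5.** *For each $\nu\ge0$ there are $h_0,C>0$, depending only on $\nu,g,\mu$, with the following property. Let $f$ lie to the right of $\ell$ at a time $t_1$ of a given half-period. Let $t$ range over the times $t\ge t_1$ of that half-period, and let $0<h\le h_0$.*

(i) *If $G(t)=p(t_1)-i\int_{t_1}^t\overline{W(s)}S(s,t_1)q(t_1)\,ds$, then*

$$\sup_t\|p(t)-G(t)\|_{\nu,h}\le C\sqrt h\,\sup_t\|G(t)\|_{\nu,h}.$$

(ii) *Let $t_2$ be a time of the half-period with $A(t_2)-A(t_1)\ge h$, and set $h(t)=\min\{h,A(t)-A(t_1)\}$. Then*

$$\|p(t)-p(t_2)\|_{\nu,h(t)}+\|q(t)\|_{\nu,h(t)}\le C\sqrt h\,\|p(t_2)\|_{\nu,h}.$$

*Proof.* We may assume that the right-hand sides are finite. Define

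$$(\mathcal LF)(t)=-i\int_{t_1}^tS(t,s)W(s)F(s)\,ds,\qquad(\mathcal K_jF)(t)=-i\int_{t_j}^t\overline{W(s)}\,(\mathcal LF)(s)\,ds .$$

(i) By (8) and (9), $p=G+\mathcal K_1p$. By (11), the operators $\mathcal L$ and $\mathcal K_1$ have norm at most $C\sqrt h$ for the seminorm $\sup_t\|\cdot\|_{\nu,h}$. Choose $h_0$ so that this bound is at most $1/2$, both for the index $\nu$ and for the index $0$. Since $\sup_t\|p(t)\|_{0,h}<\infty$, iteration gives $p=\sum_{n\ge0}\mathcal K_1^nG$ on $y<h$. Estimating this series with the index $\nu$ proves (i).

(ii) The first term on the right of (9) vanishes for $y<h(t)$. Also, $h(s)\ge h(t)$ whenever $s$ lies between $t$ and $t_2$. Hence, on $y<h(t)$,

$$q=\mathcal Lp,\qquad p=p(t_2)+\mathcal K_2p .$$

For $s\le t$ we have $h(t)-(A(t)-A(s))\le h(s)$. So (11) bounds $\mathcal L$ and $\mathcal K_2$ by $C\sqrt h$ for the seminorm $\sup_t\|F(t)\|_{\nu,h(t)}$. The same iteration proves (ii). ∎

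### 5.3 Step 3: Crossing a turning time

At a turning time the two components exchange roles. We show that the new leading component is, to first approximation, a half-integral of the old one.

**Lemma 6.** *Let $0\le r_1\le\sqrt h$, and let $F\in C^1([0,r_1],L^2_{\rm loc})$ satisfy*

$$\|F(r)\|_{\nu,h-r^2}+\|F'(r)\|_{\nu,h-r^2}\le M.$$

*Then $Z=\int_0^{r_1}\tau_{r^2}F(r)\,dr$ satisfies $\|Z\|_{\nu+1/2,h}\le CM$. If $r_1=\sqrt h$, then*

$$\Big\|Z-\tfrac{\sqrt\pi}2I^{1/2}F(0)\Big\|_{\nu+1/2,h}\le C\sqrt h\,M .$$

*Proof.* Let $k_r(y)=\frac12(y+r^2)^{-1/2}$ for $y>0$. Then $\tau_{r^2}k_r=\int_r^\infty\delta_{s^2}\,ds$, where $\delta_\zeta$ is the Dirac mass at $\zeta$. Integration by parts in $r$ gives

$$Z=k_0*F(0)-\tau_{r_1^2}k_{r_1}*F(r_1)+\int_0^{r_1}\tau_{r^2}k_r*F'(r)\,dr .$$

Convolution with $k_0$ is $\frac{\sqrt\pi}2I^{1/2}$. For $r>0$ one computes

$$I^{1/2}k_r(y)=\pi^{-1/2}\arctan(\sqrt y/r).$$

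Hence, for every $r\ge0$, $I^{-1/2}k_r$ is a positive measure of mass $\sqrt\pi/2$. It follows that

$$\|\tau_{r^2}k_r*E\|_{\nu+1/2,h}\le\tfrac{\sqrt\pi}2\|E\|_{\nu,h-r^2}$$

for every $E$. Apply this to the three terms of $Z$. When $r_1=\sqrt h$, the second term vanishes on $y<h$. ∎

Let $t_0$ be a turning time. We write $p,q,W$ for the quantities of the half-period ending at $t_0$, and $\hat p,\hat q,\hat W$ for those of the next one. Choose all the phases $\alpha_p,\alpha_q$ to vanish at $t_0$. Since $a(t_0)=0$,

$$\hat p(t_0)=q(t_0),\qquad\hat q(t_0)=p(t_0),\qquad\hat W(t_0)=\overline{W(t_0)}. \tag{12}$$

**Lemma 7.** *Suppose that $f$ lies to the right of $\ell$ at some time before $t_0$. Fix $\nu\ge0$ and $t\in(t_0,t_0+\pi]$. For all small $h$,*

$$\|\hat p(t)-\kappa I^{1/2}p(t_0)\|_{\nu+1/2,h}\le C\sqrt h\,\|p(t_0)\|_{\nu,h},\qquad\kappa=-i\sqrt{\pi/g}\;W(t_0)\ne0 .$$

*Proof.* Assume that $M=\|p(t_0)\|_{\nu,h}$ is finite. Let $\lambda(r)=2\arcsin\big(r/(2\sqrt g)\big)$. Then

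$$|A(t_0\pm\lambda(r))-A(t_0)|=r^2,\qquad \lambda'(0)=g^{-1/2}.$$

*Before $t_0$.* Take $t_1=t_0-\lambda(\sqrt h)$. For small $h$, the solution lies to the right of $\ell$ at time $t_1$. On $y<h$, formula (9) reads $q(t_0)=\int_0^{\sqrt h}\tau_{r^2}F(r)\,dr$, with

$$F(r)=-i\lambda'(r)W(s)\,e^{i\chi(t_0,s)+ia(s)y}\,p(s),\qquad s=t_0-\lambda(r).$$

Lemma 5(ii), with $t_2=t_0$, gives

$$\|p(s)\|_{\nu,h-r^2}+\|q(s)\|_{\nu,h-r^2}\le CM.$$

Together with (10) and $\partial_tp=-i\overline Wq$, this verifies the hypothesis of Lemma 6, with $CM$ in place of $M$. Therefore

$$\big\|q(t_0)-\tfrac\kappa2I^{1/2}p(t_0)\big\|_{\nu+1/2,h}\le C\sqrt h\,M. \tag{13}$$

*After $t_0$.* Let $G$ be the function of Lemma 5(i) for the new half-period, with initial time $t_0$. For $t'\in[t_0,t_0+\pi]$, put $r_1^2=\min\{h,A(t')-A(t_0)\}$. By (12), on $y<h$,

$$G(t')=q(t_0)+\int_0^{r_1}\tau_{r^2}\hat F(r)\,dr,$$

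where

$$\hat F(r)=-i\lambda'(r)\overline{\hat W(s)}\,e^{i\chi(s,t_0)-ia(s)y}\,p(t_0),\qquad s=t_0+\lambda(r).$$

The last identity in (12) gives $\hat F(0)=F(0)$, so the contributions from the two sides of $t_0$ add up. By Lemma 6 and (13),

$$\sup_{t'}\|G(t')\|_{\nu+1/2,h}\le CM.$$

As soon as $h\le A(t)-A(t_0)$, they also give

$$\|G(t)-\kappa I^{1/2}p(t_0)\|_{\nu+1/2,h}\le C\sqrt h\,M .$$

Lemma 5(i), with index $\nu+\frac12$, completes the proof. ∎

### 5.4 Step 4: Motion of the end of the support

For a non-zero compactly supported solution of (7), let $e(t)=\min\operatorname{supp}f(t)$. Unless stated otherwise, $p(t)$ refers to the half-period containing the times just before $t$.

**Lemma 8.** *For every such solution and every $t_1$, one of the following holds:*

(α) *$e(t)=e(t_1)-(\Lambda(t)-\Lambda(t_1))$ for all $t\ge t_1$;*

(β) *$e(t)=e(t_1)+(\Lambda(t)-\Lambda(t_1))$ for all $t\ge t_1$ close enough to $t_1$.*

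*Proof.* Take the front with $\ell(t_1)=e(t_1)$, and let $t_0$ be the first turning time strictly after $t_1$. We use Lemmas 5 and 7 with $\nu=0$.

Suppose that $p(t_0)$ vanishes near $y=0$. By Lemma 5(ii) with $t_2=t_0$ and $h$ small, both $p(t)$ and $q(t)$ vanish for $y<h(t)$. Near $t_1$ we have $h(t)=2(\Lambda(t)-\Lambda(t_1))$. This gives the inequality $\ge$ in (β), and finite propagation speed gives equality.

Suppose instead that $0\in\operatorname{supp}p(t_0)$. For $t\in(t_1,t_0]$, Lemma 5(ii) with $t_2=t$ shows that $0\in\operatorname{supp}p(t)$. For $t\in(t_0,t_0+\pi]$, if $\hat p(t)$ vanished near $0$, Lemma 7 would give

$$|\kappa|\,\|p(t_0)\|_{0,h}\le C\sqrt h\,\|p(t_0)\|_{0,h}$$

for all small $h$. This is impossible, because the seminorm is finite and non-zero. Repeating the argument at each later turning time gives $e(t)=\ell(t)$ for all $t\ge t_1$, which is (α). ∎

Call $F$ *sharp of order $\nu$* if $\|F\|_{\nu,h}$ has a finite non-zero limit as $h\to0$. Equivalently, $I^{-\nu}F$ is a measure near $0$ with an atom at $0$.

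**Lemma 9.** *Let $f(0)\in\mathcal J$, and take the front with $\ell(0)=e(0)$. For $k\ge0$ and $t\in(k\pi,(k+1)\pi]$, the function $p(t)$ is sharp of order $1+k/2$. In particular, $e(t)=e(0)-\Lambda(t)$ for all $t\ge0$.*

*Proof.* In the variables of the half-period $[0,\pi]$, the functions $p(0)$ and $q(0)$ have bounded variation and jump at $y=0$. They are therefore sharp of order $1$. Apply Lemma 5(i) with $t_1=0$. By (11), $\|G(t)-p(0)\|_{1,h}\le C\sqrt h$, and hence $\|p(t)-p(0)\|_{1,h}\le C\sqrt h$. This settles the case $k=0$. The induction step is Lemma 7. ∎

### 5.5 Step 5: The front determines the coupling

**Lemma 10.** *Let $f$ and $\tilde f$ solve (7) with phases $\theta$ and $\tilde\theta$. Suppose that both lie to the right of the same front at some time before $t_*$, that $f(t_*)=\tilde f(t_*)$, and that $p(t_*)$ is sharp of some order $\nu$. Then $e^{i\theta}=e^{i\tilde\theta}$ on an interval $[t_1,t_*]$ with $t_1<t_*$.*

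*Proof.* Use the same $\alpha_p,\alpha_q$ for both solutions. For small $h$, define $t_1<t_*$ by $A(t_*)-A(t_1)=h$. Then $t_*-t_1\le C\sqrt h$. For $t\in[t_1,t_*]$ let $h(t)=A(t)-A(t_1)$, and put

$$[F]=\sup_{t_1\le t\le t_*}\|F(t)\|_{\nu,h(t)},\qquad d=W-\tilde W,\qquad D=\int_{t_1}^{t_*}|d(s)|\,ds .$$

We show that $D=0$ for small $h$.

By Lemma 5(ii), the quantities $[p],[q],[\tilde p],[\tilde q]$ are bounded independently of $h$. On $y<h(t)$, equations (8) and (9) give

$$(p-\tilde p)(t)=i\int_t^{t_*}\Big(\bar d\,q+\overline{\tilde W}(q-\tilde q)\Big)\,ds,$$

$$(q-\tilde q)(t)=-i\int_{t_1}^tS(t,s)\Big(d\,p+\tilde W(p-\tilde p)\Big)\,ds. \tag{14}$$

Thus $\Delta=[p-\tilde p]+[q-\tilde q]$ satisfies $\Delta\le CD+C\sqrt h\,\Delta$, and so $\Delta\le CD$ for small $h$. The left-hand side of (14) vanishes at $t=t_*$. Hence

$$\Big\|\int_{t_1}^{t_*}d(s)\,S(t_*,s)p(s)\,ds\Big\|_{\nu,h}\le C\sqrt h\,D. \tag{15}$$

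Let $c\neq0$ be the mass of the atom of $I^{-\nu}p(t_*)$ at $0$. Then $\|p(t_*)-cI^\nu\delta_0\|_{\nu,h}\to0$ as $h\to0$. By Lemma 5(ii) and (10), uniformly in $s\in[t_1,t_*]$,

$$\big\|S(t_*,s)p(s)-c\,e^{i\chi(t_*,s)}I^\nu\delta_{A(t_*)-A(s)}\big\|_{\nu,h}=o(1).$$

The map $s\mapsto A(t_*)-A(s)$ is injective, so the measure

$$\int_{t_1}^{t_*}d(s)\,e^{i\chi(t_*,s)}\,\delta_{A(t_*)-A(s)}\,ds$$

has total variation exactly $D$ on $[0,h)$. The left-hand side of (15) is therefore at least $(|c|-o(1))D$. For small $h$ this forces $D=0$, that is, $W=\tilde W$ on $[t_1,t_*]$. ∎

### 5.6 End of the proof

Let $f$ correspond to $\Upsilon^u_t\psi_0$ through (6). By Lemma 9, the left end of its support moves by $-\Lambda(T)$ during $[0,T]$. By reflection, the right end moves by $\Lambda(T)$. This proves (2).

Formula (3) is trivial if $t_*=0$, so let $t_*>0$. Put $V=(\Upsilon^v_T)^*\Upsilon^u_T$. The trajectories $\Upsilon^u_t\psi_0$ and $\Upsilon^v_tV\psi_0$ agree at $T$, hence on $[t_*,T]$. Apply (6) to both, with reference time $t_*$. We obtain compactly supported solutions $f,\tilde f$ with

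$$f(t_*)=\tilde f(t_*),\qquad\theta(t_*)=\tilde\theta(t_*)=0,\qquad f(0)\in\mathcal J.$$

Let $e,\tilde e$ be the left ends of their supports. By Lemma 9, $e$ coincides with a front for $t\ge0$, and $p(t_*)$ is sharp.

Apply Lemma 8 to the time reversal of $\tilde f$, at time $-t_*$. Alternative (β) means that $\tilde e(t)=e(t)$ for $t\le t_*$ close to $t_*$. Lemma 10 and continuity then give $\theta=\tilde\theta$ on an interval ending at $t_*$. Hence $u=v$ almost everywhere on that interval, contrary to the minimality of $t_*$.

Alternative (α) therefore holds, and

$$\tilde e(0)=e(t_*)-\Lambda(t_*)=e(0)-2\Lambda(t_*).$$

By reflection, the right end of $\operatorname{supp}\tilde f(0)$ exceeds that of $\operatorname{supp}f(0)$ by $2\Lambda(t_*)$. Since $\operatorname{wd}(f(0))=\operatorname{wd}(\psi_0)$ and $\operatorname{wd}(\tilde f(0))=\operatorname{wd}(V\psi_0)$, formula (3) follows. ∎

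## Appendix: the propagator for square-integrable controls

We collect the standard facts about solutions used above, in the normalization of Section 5.

*Existence and propagation speed.* Without its right-hand side, (7) is solved along characteristics. The resulting unitary evolution translates $f_\pm$ by $\pm g\int_s^t\sin r\,dr$ and multiplies it by a function of modulus one. The right-hand side of (7) is given by a skew-Hermitian matrix, continuous in $t$ and independent of $x$. The Dyson series therefore converges and gives a unitary evolution, and solutions are unique in $C(\mathbf R,\mathcal H)$. Each term of the series moves supports by at most $|\Lambda(t)-\Lambda(s)|$, and so does the sum.

Undoing (6) and the rotation $R(t)$ defines $\Upsilon^u_t$. By uniqueness, it does not depend on the reference time, and it is the usual product of exponentials when $u$ is piecewise constant.

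*Continuity.* Take the reference time $0$. If $(T_k,u_k)\to(T,u)$ in $\mathcal P_N$, then $u_k\to u$ weakly in $L^2(0,N)$. The functions in (5) thus converge uniformly on $[0,N]$. For a common initial state of norm one, Duhamel's formula gives

$$\|f_k(t)-f(t)\|\le\mu\int_0^t|\theta_k-\theta| .$$

Translations, modulations and $R(t)$ are strongly continuous, so $\Upsilon^{u_k}_{T_k}\to\Upsilon^u_T$ strongly. Joint continuity in the pulse and the state follows from unitarity.

## References

[1] J. M. Ball, J. E. Marsden, M. Slemrod. Controllability for distributed bilinear systems. *SIAM J. Control Optim.* 20 (1982), 575–597.

[2] K. Beauchard, J.-M. Coron, H. Teismann. Minimal time for the bilinear control of Schrödinger equations. *Systems Control Lett.* 71 (2014), 1–6.

[3] I. Beschastnyi, U. Boscain, M. Sigalotti. An obstruction to small-time controllability of the bilinear Schrödinger equation. *J. Math. Phys.* 62 (2021), 032103.

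[4] U. Boscain, M. Caponigro, T. Chambrion, M. Sigalotti. A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule. *Comm. Math. Phys.* 311 (2012), 423–455.

[5] U. Boscain, P. Mason, G. Panati, M. Sigalotti. Controllability of spin-boson systems. arXiv:1503.05937.

[6] N. Boussaïd, M. Caponigro, T. Chambrion. Regular propagators of bilinear quantum systems. arXiv:1406.7847.

[7] A. M. Bruckstein, B. C. Levy, T. Kailath. Differential methods in inverse scattering. *SIAM J. Appl. Math.* 45 (1985), 312–335.

[8] M. Caponigro, M. Sigalotti. Exact controllability in projections of the bilinear Schrödinger equation. *SIAM J. Control Optim.* 56 (2018), 2901–2920.

[9] T. Chambrion. Flux-based time bounds for harmonically degenerate quantum systems. arXiv:2610.26205.

[10] S. Edmunds, O. Abah. Time optimal quantum state engineering. arXiv:2605.24781.

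[11] B. Hambly, T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.* 171 (2010), 109–167.

[12] M. Mirrahimi, P. Rouchon. Controllability of quantum harmonic oscillators. *IEEE Trans. Automat. Control* 49 (2004), 745–747.

[13] L. Pinna, G. Panati. Approximate controllability of the Jaynes–Cummings dynamics. arXiv:1712.05666.

[14] B. Simon. A new approach to inverse spectral theory, I. Fundamental formalism. *Ann. of Math.* 150 (1999), 1029–1057.

[15] F. Treves. Discrete phenomena in uniqueness in the Cauchy problem. *Proc. Amer. Math. Soc.* 46 (1974), 229–233.

[16] C. Zener. Non-adiabatic crossing of energy levels. *Proc. Roy. Soc. London A* 137 (1932), 696–702.
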